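\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}

\title{Nonlinear Moving Horizon Estimation for Systems of Finite Lag:\\ Rate-Independent Horizons and Their Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability guarantees for moving horizon estimation (MHE) of general detectable systems ask for a horizon over which the detectability estimate contracts.
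This horizon grows with the slowest time constant, and it need not exist if detectability is not exponential.
We show that every horizon $K\ge N$ suffices if the system has lag $N$, i.e., if $N$ consecutive outputs robustly determine the next one.
The only change to standard MHE is an acceptance test, which keeps the model prediction unless the optimizer improves on it substantially.
We assume additive measurement noise and incremental input/output-to-state stability (i-IOSS), with state jumps counted as disturbances.
Under exponential i-IOSS and a linear lag bound, least-squares MHE can be tuned to be robustly globally exponentially stable with any rate slower than the i-IOSS rate.
Without the test, this is false.
The price is a large disturbance gain.
We determine its worst-case growth to first order in the exponent, by a lower bound for all time-invariant estimators that use the same prior and data.
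For non-exponential i-IOSS, a suitable cost yields robust global asymptotic stability if the estimate decays uniformly relative to large initial errors.
Finally, real-analytic systems on compact semianalytic sets have finite lag under constant or uniformly exciting inputs.
In continuous time, under band-limited inputs, every positive horizon suffices for them whenever any estimator is robustly stable.
\end{abstract}

\noindent\textit{Key words:} Moving horizon estimation; Horizon length; Robust stability; Nonlinear systems; Detectability

\section{Introduction}\label{sec:intro}

Optimization-based estimators fit a trajectory of the model to the measurements and return its final state.
Full information estimation (FIE) uses the entire past for this purpose.
Moving horizon estimation (MHE) uses the last $K$ measurements and represents all older ones by an earlier estimate, the prior.
The horizon $K$ fixes the size of the online problem, so a basic question is how short it can be.

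For observable systems, a window that determines the state is long enough, see~\cite{MG95,RRM03}.
Systems that split into an observable and a contracting unobservable part are treated in~\cite{SJ11}.
Without such structure, detectability is expressed by incremental input/output-to-state stability (i-IOSS), see~\cite{ART21,SW97}.
Kn\"ufer and M\"uller~\cite{KM23} prove that i-IOSS alone makes a time-discounted FIE scheme robustly globally asymptotically stable (RGAS).
They pass to MHE by requiring the FIE estimate to contract over one horizon.
Conditions of this kind also underlie~\cite{Ale25,Hu21,Mul17,SMKZM23} and the continuous-time result~\cite{SM23c}.
If indistinguishable trajectories approach each other like $c\lambda^t$, these conditions ask for a horizon of at least the order
\begin{equation}\label{eq:T0}
T_0:=\frac{\ln c}{\ln(1/\lambda)} .
\end{equation}
If the decay is not exponential, there may be no such horizon, and the argument yields only practical stability~\cite{Hu21,KM23}.
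How to relax this restriction is the question with which~\cite{KM23} closes.
The scheme in~\cite{SM23s} allows arbitrary horizons, but it presupposes a robustly stable auxiliary observer.

The contraction requirement has a simple origin.
Each optimization may move the estimate by as much as the current error, and this loss must be recovered before the next one occurs.
The present work makes the losses rare instead.
Suppose that $N$ consecutive outputs determine the next one.
Borrowing a term from~\cite{Wil86}, we call $N$ the lag.
A trajectory that fits one window very well then keeps predicting the output well for a long time.
If corrections are accepted only in proportion to the prediction residual, no large correction can occur during this time, and detectability acts undisturbed over many horizons.
The argument is related to dwell-time and hysteresis arguments in supervisory control~\cite{MMG92}.
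Event-triggered MHE~\cite{KLM25} also alternates between optimization and prediction, but it retains a contraction condition on the horizon.

This leads to four contributions.
First, for exponentially i-IOSS systems with a linear lag bound, least-squares MHE with an acceptance test is robustly globally exponentially stable (RGES) for every $K\ge N$.
The tuning is explicit, and any rate $\mu\in(\lambda,1)$ can be attained.
Second, we determine what a short horizon costs.
If output differences can grow by a factor $L>1$ per step, the best disturbance gain that can be guaranteed at a fixed horizon is $L^{(1+o(1))T_0}$ as $c\to\infty$ and $\lambda\to1$, and our scheme attains it.
Third, for systems of finite lag, RGAS holds for every $K\ge N$ under a condition on large errors only.
This answers the question from~\cite{KM23} for such systems.
Fourth, three classes of analytic systems on compact sets are shown to have finite lag.
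The first three contributions are set in arbitrary metric state spaces and use i-IOSS with respect to state jumps.
This follows from ordinary i-IOSS for additive process disturbances and in the compact setting of Section~\ref{sec:analytic}.

Section~\ref{sec:setup} introduces the setting and the estimator.
Sections~\ref{sec:exp}--\ref{sec:analytic} present the four contributions in the above order, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Setup}\label{sec:setup}

We adopt the metric notation of~\cite{KM23}.
The sets $\X$, $\U$, and $\W\ni0$ are metric spaces with distance $|\cdot,\cdot|$, and $|w|:=|w,0|$.
The set $\Y$ is a normed space.
The classes $\Kinf$, $\mathcal L$, and $\KL$ are the usual ones, and $\varphi^k$ is the $k$-th iterate of $\varphi\in\Kinf$.
The system is
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),u(t),w(t)),\qquad y(t)=h(x(t),u(t),w(t))+v(t),\qquad t\in\N,
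\end{equation}
with continuous $f:\X\times\U\times\W\to\X$ and $h:\X\times\U\times\W\to\Y$.
The known input belongs to a set $\mathcal U\subseteq\U^\N$ that is invariant under the left shift.
The disturbances $w(t)\in\W$ and $v(t)\in\Y$ are unknown, and we write $s(t):=\max\{|w(t)|,|v(t)|\}$.
A pair $\{x,w\}$ that satisfies the state equation is a \emph{solution}.
It is \emph{undisturbed} if $w=0$.

A solution $\{x,w\}$ for an input $u\in\mathcal U$ is compared with arbitrary sequences $\{\chi,\omega\}$ in $\X\times\W$ by means of
\begin{align*}
\Delta_y(t)&:=|h(x(t),u(t),w(t))-h(\chi(t),u(t),\omega(t))|,\\
\Delta(t)&:=\max\big\{\Delta_y(t),\ |w(t)|,\ |\omega(t)|,\ |\chi(t+1),f(\chi(t),u(t),\omega(t))|\big\}.
\end{align*}
The last entry is the \emph{jump} of $\chi$. Empty maxima are zero.

\begin{defn}[i-IOSS with Jumps]\label{def:ioss}
System~\eqref{eq:sys} is i-IOSS with jumps if there are $\beta\in\KL$ and $\gamma\in\Kinf$ such that all such pairs satisfy
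\begin{equation}\label{eq:ioss}
|x(t),\chi(t)|\le\max\Big\{\beta(|x(0),\chi(0)|,t),\ \gamma\big(\max_{\tau<t}\Delta(\tau)\big)\Big\}
\end{equation}
for all $t\in\N$.
It is exponentially i-IOSS with jumps if there are $c,\bar\gamma\ge1$ and $\lambda\in(0,1)$ such that they satisfy
\begin{equation}\label{eq:eioss}
|x(t),\chi(t)|\le c\lambda^t|x(0),\chi(0)|+\bar\gamma\sum_{\tau=1}^t\lambda^{\tau-1}\Delta(t-\tau).
\end{equation}
\end{defn}

For $x^+=f(x,u)+w$, $y=h(x,u)+v$ with $\X=\W=\R^n$, a jump is just a process disturbance.
In this case, \eqref{eq:ioss} and~\eqref{eq:eioss} follow from ordinary and exponential i-IOSS, respectively.
Lemma~\ref{lem:compact} covers compact state spaces and Lipschitz systems.

\begin{defn}[Lag]\label{def:lag}
System~\eqref{eq:sys} has lag $N\ge1$ if there is $\varphi\in\Kinf$ with $\varphi(r)\ge r$ such that any two solutions $\{x,w\}$, $\{\chi,\omega\}$ for the same $u\in\mathcal U$ satisfy
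\begin{equation}\label{eq:lag}
\Delta_y(N)\le\varphi\Big(\max\big\{\max_{\tau<N}\Delta_y(\tau),\ \max_{\tau\le N}|w(\tau)|,\ \max_{\tau\le N}|\omega(\tau)|\big\}\Big).
\end{equation}
The lag bound is linear with constant $L\ge1$ if $\varphi(r)=Lr$.
\end{defn}

Condition~\eqref{eq:lag} involves neither the distance of the states nor a decay rate.
Linear time-invariant systems of order $n$ have lag $n$ by the Cayley--Hamilton theorem.
More generally, a linear lag bound holds whenever the noise-free output obeys a Lipschitz recursion of finite order, whatever the hidden dynamics are.

\begin{defn}[Robust Stability]\label{def:rgas}
Consider an estimator that computes $\hat x(t)$ from an initial estimate $\hat x(0)$ and the inputs and outputs before time $t$, and let $e(t):=|x(t),\hat x(t)|$.
It is RGAS if there are $b,\tilde b\in\KL$ such that
\begin{equation}\label{eq:rgas}
e(t)\le\max\Big\{b(e(0),t),\ \max_{1\le\tau\le t}\tilde b(s(t-\tau),\tau)\Big\}
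\end{equation}
for all times, initial states, initial estimates, inputs in $\mathcal U$, and disturbances.
It is RGES with rate $\mu\in(0,1)$, overshoot $C$, and gain $D$ if~\eqref{eq:rgas} holds with $b(r,t)=C\mu^tr$ and $\tilde b(r,t)=D\mu^tr$.
\end{defn}

At time $t\ge1$, MHE with horizon $K$ considers the window $\{t^-,\dots,t-1\}$, where $t^-:=\max\{t-K,0\}$.
A \emph{candidate} is a solution $\{\chi,\omega\}$ on this window, including its final state $\chi(t)$.
With $\nu:=y-h(\chi,u,\omega)$, its \emph{correction} and its \emph{residual} are
\[
d:=|\chi(t^-),\hat x(t^-)|,\qquad r:=\max_{t^-\le\tau<t}\max\{|\omega(\tau)|,|\nu(\tau)|\}.
\]
The \emph{prediction} is the candidate with $\chi(t^-)=\hat x(t^-)$ and $\omega=0$. Its residual is denoted by $m$.

\begin{defn}[Cost Function]\label{def:cost}
A cost $J$ on the candidates is compatible with $\ell\in\Kinf$ and $B\ge1$ if
\[
\max\{d,\ell(r)\}\le J\le B\max\{d,\ell(r)\}.
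\]
\end{defn}

Examples are the max-based cost $\max\{d,\ell(r)\}$ with $B=1$ and the sum-based cost $d+\sum_\tau(\ell(|\omega(\tau)|)+\ell(|\nu(\tau)|))$ with $B=2K+1$.
For $\ell(r)=Qr$ and $B=\sqrt{2K+1}$, the definition covers least squares,
\begin{equation}\label{eq:ls}
J^2=d^2+Q^2\sum_{\tau=t^-}^{t-1}\big(|\omega(\tau)|^2+|\nu(\tau)|^2\big).
\end{equation}
In all three cases, $B$ does not depend on $\ell$.

\begin{defn}[MHE with Acceptance Test]\label{def:mhe}
Let $K\ge1$, $A\ge1$, and $g,\ell\in\Kinf$ with $g\le\ell$ be given, and let $J$ be compatible with $\ell$ and $B$.
At each time $t\ge1$, compute a candidate whose cost $J^*$ satisfies $J^*\le A\inf J$.
If
\begin{equation}\label{eq:test}
J^*\le g(m),
\end{equation}
the window is accepted and this candidate is selected.
Otherwise, the window is rejected and the prediction is selected.
The estimate $\hat x(t)$ is the final state of the selected candidate.
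\end{defn}

The suboptimality factor $A$ is taken from~\cite{KM23}.
For $A>1$, the required candidate always exists: if $\inf J=0$, continuity shows that the prediction has zero cost.
For $A=1$, we assume that a minimizer exists.
The scheme uses no auxiliary observer, no counter, and no bound on the disturbances.
We abbreviate $a:=AB$.

For the analysis, fix $t\ge1$ and follow the priors back to time zero.
This gives times $0=t_0<t_1<\dots<t_n=t$ with $t_1\le K$ and $t_{k+1}-t_k=K$ for $k\ge1$.
Window $k$ is $\{t_k,\dots,t_{k+1}-1\}$.
Let $e_k:=e(t_k)$, let $s_k$ be the maximum of $s$ on window $k$, and let $m_k$ be the residual of the prediction.
Let $d_k$ and $r_k$ belong to the selected candidate.
The stability proofs use only the following facts.

\begin{prop}\label{prop:basic}
Suppose that the system has lag $N\le K$, and let $z_k:=a\max\{e_k,\ell(s_k)\}$.
\begin{enumerate}
\item[a)] Every window satisfies $d_k\le z_k$, $d_k\le g(m_k)$, and $g(r_k)\le z_k$. An accepted window also satisfies $\ell(r_k)\le z_k$.
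\item[b)] If $1\le j<k$ and all windows strictly between $j$ and $k$ are rejected, then
\[
m_k\le2\varphi^{t_k-t_j}\big(r_j+\max_{j\le i\le k}s_i\big).
\]
\item[c)] For $0\le j<k$, the selected candidates of windows $j,\dots,k-1$ concatenate to a pair $\{\chi,\omega\}$ with $|x(t_j),\chi(t_j)|\le e_j+d_j$ and $\chi(t_k)=\hat x(t_k)$.
On window $i$, it satisfies $\Delta\le\max\{r_i+s_i,d_{i+1}\}$, where $d_{i+1}$ is omitted for $i=k-1$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof:}
The true solution is a candidate with correction $e_k$ and residual $s_k$. Hence, $J^*\le z_k$.
In an accepted window, $\max\{d_k,\ell(r_k)\}\le J^*\le g(m_k)$.
In a rejected window, $d_k=0$ and $g(r_k)=g(m_k)<J^*$.
Together with $g\le\ell$, this gives a).

Every candidate satisfies $\Delta_y=|\nu-v|$, and the concatenation jumps by $d_{i+1}$ between windows $i$ and $i+1$. This gives c).

For b), let $\bar s:=\max_{j\le i\le k}s_i$.
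The selected candidate of window $j$, followed by the predictions of windows $j+1,\dots,k$, is a solution.
Its disturbance is at most $r_j$, and $\Delta_y\le r_j+\bar s$ holds on window $j$, which has length $K\ge N$.
Induction with~\eqref{eq:lag} yields $\Delta_y(\tau)\le\varphi^{\tau-t_{j+1}+1}(r_j+\bar s)$ for $t_{j+1}\le\tau<t_{k+1}$.
The claim follows from $|\nu|\le\Delta_y+\bar s$ and $t_{k+1}-t_{j+1}=t_k-t_j$.
\qed

\section{Exponential Stability}\label{sec:exp}

In the exponential case, $g$ and $\ell$ can be linear.
The time $T$ in the next theorem plays the role of the usual minimal horizon.
Here it enters only the weight $Q$.

\begin{thm}[RGES of MHE]\label{thm:rges}
Suppose that~\eqref{eq:eioss} holds and that the system has lag $N$ with a linear bound $L$.
For any $K\ge N$ and $\mu\in(\lambda,1)$, define
\begin{equation}\label{eq:tuning}
\Gamma:=2(1+a)c,\quad T:=\Big\lceil\frac{\ln\Gamma}{\ln(\mu/\lambda)}\Big\rceil,\quad
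G:=\frac{4a\bar\gamma\,\Gamma}{(\mu-\lambda)\mu^K},\quad Q:=2G^2\Big(\frac L\mu\Big)^T.
\end{equation}
Then MHE according to Definition~\ref{def:mhe} with $g(r)=Gr$ and $\ell(r)=Qr$ is RGES with rate $\mu$, overshoot $\Gamma^2$, and gain $\Gamma^2Q$.
\end{thm}

\noindent\textbf{Proof:}
Note that $Q\ge G\ge1$. Fix $t=t_n$ and set
\[
R:=\Gamma\max\Big\{e_0,\ Q\max_{k<n}\mu^{-t_k}s_k\Big\},\qquad R_k:=R\mu^{t_k},\qquad\delta:=\frac{\mu-\lambda}{2\bar\gamma}.
\]
Then $Qs_k\le R_k$ for $k<n$, and $2a\Gamma/G=\delta\mu^K$.
Call an accepted window $k\ge1$ \emph{minor} if some window $j$ with $1\le j<k$ and $t_k-t_j<T$ is accepted, and \emph{major} otherwise.
We prove by induction on $k\le n$ that
\begin{equation}\label{eq:ind}
e_k\le\Gamma R_k,\qquad\text{and}\qquad e_k\le R_k\ \text{ if window $k$ is major}.
\end{equation}
This is clear for $k=0$. Let $k\ge1$, and assume~\eqref{eq:ind} for all smaller indices.

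For $i<k$, Proposition~\ref{prop:basic}a) gives $r_i\le a\Gamma R_i/G$. Hence,
\begin{equation}\label{eq:smallres}
r_i+s_i\le2a\Gamma R_i/G=\delta\mu^KR_i\le\delta R_{i+1}.
\end{equation}
Next, let window $i<k$ be minor, and let $i'$ be the last accepted window before it.
Then $i'\ge1$, $t_i-t_{i'}<T$, and $r_{i'}\le a\Gamma R_{i'}/Q$.
Proposition~\ref{prop:basic}a) and b) yield
\begin{equation}\label{eq:smalljump}
d_i\le Gm_i\le\frac{4a\Gamma GL^TR_{i'}}{Q}\le\frac{4a\Gamma G(L/\mu)^TR_i}{Q}=\frac{2a\Gamma}{G}R_i\le\delta R_i.
\end{equation}

Let $j$ be the last major window before $k$, or $j=0$ if there is none.
All windows strictly between $j$ and $k$ are rejected or minor.
By~\eqref{eq:smallres} and~\eqref{eq:smalljump}, the concatenation in Proposition~\ref{prop:basic}c) satisfies $\Delta(\tau)\le\delta R\mu^\tau$ for $t_j\le\tau<t_k$.
Since $\sum_{\tau\ge1}\lambda^{\tau-1}\mu^{-\tau}=1/(\mu-\lambda)$, estimate~\eqref{eq:eioss} gives
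\[
e_k\le c\lambda^{t_k-t_j}(e_j+d_j)+R_k/2 .
\]
If $j=0$, then $e_0+d_0\le(1+a)R/\Gamma=R/(2c)$, and $e_k\le R_k$ follows.
If $j\ge1$, then $e_j\le R_j$ and $d_j\le aR_j$, so that
\[
e_k\le\tfrac12\big(\Gamma(\lambda/\mu)^{t_k-t_j}+1\big)R_k\le\Gamma R_k .
\]
If window $k$ is major as well, then $t_k-t_j\ge T$, and the middle term is at most $R_k$.
This proves~\eqref{eq:ind}.

Finally, $e(t)\le\Gamma R\mu^t$ implies the asserted estimate, because $\mu^{t-t_k}\le\mu^{t-\tau}$ for every time $\tau$ in window $k$.
\qed

\begin{rem}\label{rem:subopt}
In a rejected window, the prediction costs at most $BQm\le(aQ/G)\inf J$.
The estimator in Theorem~\ref{thm:rges} is therefore proportionally suboptimal in the sense of~\cite{KM23}.
There, suboptimality is an imperfection that a longer horizon has to compensate.
Here it is used on purpose and allows a shorter horizon.
\end{rem}

The next result shows that the test cannot be replaced by a better choice of the weight.

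\begin{prop}\label{prop:exact}
For every $K\ge3$, there is a polynomial system that satisfies~\eqref{eq:eioss}, has lag $3$ with $L=8$, and has the following property.
For every $Q>0$, the estimator that always selects the minimizer of~\eqref{eq:ls} fails to converge for some input and initial estimate, even without disturbances.
\end{prop}

\noindent\textbf{Proof:}
Let $x=(\xi,\zeta)\in[0,1]\times\R$, use Euclidean norms, let $\W=\{0\}$, and let the input $u\in[0,1]$ be constant.
With $q(\xi):=\xi(1-\xi)^2$ and $\lambda\in(0,1)$, consider
\[
\xi^+=\lambda\xi,\qquad\zeta^+=2\zeta,\qquad h=(u\,q(\xi),\ 2^{-K}\zeta).
\]
The first coordinate contracts, and the difference of the second coordinates at time $t\ge1$ is at most $(2^{K+1}+1)\Delta(t-1)$. Hence, \eqref{eq:eioss} holds.
The first output obeys the linear recursion with characteristic roots $\lambda,\lambda^2,\lambda^3$, whose coefficients have absolute sum at most $7$.
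The second output doubles in each step. This gives the lag bound.

Let the true state and the noise be zero, and consider multiples of $K$.
The cost~\eqref{eq:ls} separates into the two coordinates.
If $Q\le1$, each window multiplies $\hat\zeta$ by
\[
2^K\Big(1+Q^24^{-K}\sum_{j<K}4^j\Big)^{-1}\ge\tfrac34\,2^K>1 .
\]
If $Q>1$, choose $u=1/(Q\sqrt{2K})$.
Each window then maps $\hat\xi$ to $\lambda^Kp_\lambda(\hat\xi)$, where $p_\lambda(\hat\xi)$ minimizes
\[
(\xi-\hat\xi)^2+\frac1{2K}\sum_{j<K}q(\lambda^j\xi)^2\qquad\text{over }\xi\in[0,1].
\]
As $|(q^2)''|<4$ on $[0,1]$, this function is strictly convex.
Thus, $p_\lambda(\hat\xi)$ is continuous in $\lambda\in(0,1]$ and nondecreasing in $\hat\xi$.
From $(q^2)'(1/2)<0$, we get $p_1(1/2)>1/2$.
Fix $\lambda<1$ with $\lambda^Kp_\lambda(1/2)\ge1/2$. This choice does not depend on $Q$.
An estimate that starts in $[1/2,1]$ remains there.
\qed

\section{The Price of a Short Horizon}\label{sec:lower}

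The gain in Theorem~\ref{thm:rges} contains the factor $L^T$.
For $K\ge T$, there are no minor windows, the proof works with $Q=G$, and this factor disappears.
We now show that for short horizons no other design can remove it.
A \emph{horizon-$K$ estimator} is any estimator of the form
\begin{equation}\label{eq:Phi}
\hat x(t)=\Phi\big(\hat x(t-K),\,u_{[t-K,t-1]},\,y_{[t-K,t-1]}\big),\qquad t\ge K .
\end{equation}
No regularity of $\Phi$ is assumed.
This includes MHE with the prior $\hat x(t-K)$ and any time-invariant cost, solver, and acceptance rule.

\begin{thm}[Lower Bound on the Gain]\label{thm:lower}
Let $K\ge1$, $L>1$, $c>4$, and $\lambda\in(0,1)$ be such that
\[
P:=\Big\lfloor\frac{\ln(c/4)}{\ln(1/\lambda)}\Big\rfloor\ge2K+2+\log_Lc .
\]
There is a system on $\R^2$ that satisfies~\eqref{eq:eioss} with $\bar\gamma=c^2$, has lag $1$ with constant $L$, and for which every RGES horizon-$K$ estimator has gain
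\[
D\ge c^{-2}L^{P-2K-2},
\]
whatever its rate and overshoot.
\end{thm}

\noindent\textbf{Proof:}
\emph{The system.}
Let $x=(p,q)$, use maximum norms, and let $\W=\{0\}$.
The input is $u=(j,\sigma,z)\in\{0,\dots,P-1\}\times\{\pm1\}\times\R$.
It is admissible if the phase $j$ increases by one modulo $P$ in each step.
Set $M:=K+\lceil\log_Lc\rceil$, so that $M+K\le P-1$, and $\theta_j:=L^{j-P+1}$. Define
\[
f(x,u)=\begin{cases}
\lambda\,(p,\ \sigma(p-z))&\text{if }j=M\quad\text{(copy step)},\\
\lambda\,(cq/2,\ 0)&\text{if }j=P-1\quad\text{(transfer step)},\\
\lambda\,(p,\ q)&\text{otherwise},
\end{cases}
\qquad h(x,u)=(\theta_jp,\ \theta_Mq).
\]
Since $\theta_{j+1}=L\theta_j$ and $c\theta_0\le\theta_M$, all three kinds of steps satisfy $\Delta_y(1)\le L\Delta_y(0)$.

To verify~\eqref{eq:eioss}, let $(\tilde p,\tilde q):=x-\chi$.
At a transfer step, write $\tilde q=(\tilde q-\sigma\tilde p)+\sigma\tilde p$, where $\sigma$ is the sign used in the preceding copy step, or $1$ if there is none.
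Here $|\tilde p|\le\Delta_y$, because $\theta_{P-1}=1$.
Treat the second summand and the jumps as forcing terms. Their total size is at most $(1+c/2)\Delta\le c\Delta$.
The remaining linear maps have norm $\lambda c$ at transfer steps and $\lambda$ otherwise.
Their product from a copy step through the next transfer step is zero.
A nonzero product of $k$ consecutive maps thus contains at most one transfer step and has norm at most $c\lambda^k$.
Variation of constants gives~\eqref{eq:eioss} with $\bar\gamma=c^2$.

\emph{The disturbance.}
Let~\eqref{eq:Phi} be RGES with overshoot $C$ and gain $D$.
Applying~\eqref{eq:rgas} at $t=K$ with $e(0)=0$ and $v=0$ shows that $\Phi$ returns the final state of the prediction whenever the prediction reproduces the measurements.

Start with phase $0$, $x(0)=(1,0)$, and $\hat x(0)=0$, and consider the windows $\{kK,\dots,(k+1)K-1\}$.
The $i$-th \emph{copy window} is the one that contains $\tau_i:=M+iP$, $i\in\N$.
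Its phases lie strictly between $M-K$ and $M+K$, so it contains no transfer step.
Let $E_i$ be the estimation error at its start.
At all times other than the $\tau_i$, set $(\sigma,z)=(1,0)$.
At time $\tau_i$, let $z=z_i$ be the first coordinate of the prediction, and put $\varepsilon_i:=|p(\tau_i)-z_i|\le E_i$.
The signs $\sigma_i$ are specified below.
Choose $v$ such that the measurements are as follows.
\begin{itemize}
\item In a copy window, $y$ is the output of the prediction.
\item After a copy window, up to and including the next transfer step, $y=(\theta_jp,0)$.
\item At all other times, $y=0$.
\end{itemize}
Let $\eta:=c\theta_{M+K}$.
Before the first copy window, $|v|\le\theta_M\le\eta$.
From the start of the $i$-th copy window to the start of the next one, the three rules require $|v|\le\theta_{M+K}E_i$, $|v|\le\theta_M\varepsilon_i$, and $|v|\le c\theta_M\varepsilon_i/2$, respectively.
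Hence, $|v|\le\eta E_i$ on this interval.

\emph{Loss of the sign.}
In each copy window, the estimator follows the prediction.
By the choice of $z_i$, the prediction does not depend on $\sigma_i$.
Neither do the inputs and measurements between this copy window and the next.
Therefore, $z_{i+1}$ does not depend on $\sigma_i$, whereas
\[
p(\tau_{i+1})=\tfrac c2\lambda^P\sigma_i\,(p(\tau_i)-z_i),\qquad\tfrac c2\lambda^P\ge2 .
\]
Choose $\sigma_i$ such that $p(\tau_{i+1})z_{i+1}\le0$. Then $\varepsilon_{i+1}\ge2\varepsilon_i$.
As $z_0=0$ and $\varepsilon_0=\lambda^M>0$, we obtain $E_i\to\infty$.

On the other hand, \eqref{eq:rgas} gives $E_i\le\max\{C,\,D\eta\max\{1,E_0,\dots,E_{i-1}\}\}$.
If $D\eta\le1$, this implies $E_i\le\max\{C,1\}$ for all $i$, a contradiction.
Hence, $D>1/\eta$, and the claim follows from $L^M\le cL^{K+1}$.
\qed

For one system, consider the infimum of the gains of all RGES horizon-$K$ estimators.
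Let $D^*$ be the supremum of this number over all systems that satisfy~\eqref{eq:eioss} with given $c$, $\lambda$, and $\bar\gamma=c^2$, and that have a lag $N\le K$ with constant $L$.

\begin{cor}[Optimal Gain]\label{cor:gain}
Fix $K\ge1$ and $L>1$, and let $T_0$ be given by~\eqref{eq:T0}. As $c\to\infty$ and $\lambda\to1$,
\[
D^*=L^{(1+o(1))\,T_0},
\]
and MHE according to Definition~\ref{def:mhe} attains this growth.
\end{cor}

\noindent\textbf{Proof:}
In this limit, $\ln c=o(T_0)$ and $P=(1+o(1))T_0$, so Theorem~\ref{thm:lower} gives the lower bound.
For the upper bound, apply Theorem~\ref{thm:rges} with the cost~\eqref{eq:ls}, $A=2$, and $\mu=\lambda^{1/\ln c}$.
Then $\ln(\mu/\lambda)=(1-1/\ln c)\ln(1/\lambda)$, which gives $T=(1+o(1))T_0$ and $\mu^{-T}=O(1)$.
Moreover, $\mu-\lambda\ge\lambda\ln(\mu/\lambda)$ implies $\ln G=O(\ln c+\ln T_0)=o(T_0)$.
Hence, $\ln(\Gamma^2Q)=(1+o(1))T_0\ln L$.
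\qed

For systems with a linear lag bound, a horizon of order $T_0$ is thus needed neither for stability nor for the convergence rate.
Its role is to keep the noise amplification small.

\section{Asymptotic Stability}\label{sec:asym}

Without exponential decay, the time needed to recover from a correction depends on the size of the error and may be unbounded near zero.
No fixed horizon can cover it, but nonlinear functions $g$ and $\ell$ can.

\begin{thm}[RGAS of MHE]\label{thm:rgas}
Suppose that the system has lag $N$ and satisfies~\eqref{eq:ioss}.
Suppose also that there are $\bar r>0$ and $\psi\in\mathcal L$ with
\begin{equation}\label{eq:large}
\beta(r,t)\le r\,\psi(t)\qquad\text{for all }r\ge\bar r,\ t\in\N .
\end{equation}
Then, for all $K\ge N$ and $A,B\ge1$, there are $g,\ell\in\Kinf$ with $g\le\ell$ such that MHE according to Definition~\ref{def:mhe} is RGAS.
\end{thm}

\noindent\textbf{Proof:}
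\emph{Design.}
Define the $\Kinf$-functions
\begin{gather*}
\Gamma(R):=(1+a)\max\{R,\beta(R,0)\},\qquad\Lambda(R):=\max\{\Gamma(R),\beta(\Gamma(R),0)\},\\
\delta(R):=\tfrac12\gamma^{-1}(R/2),\qquad g:=a\,\Lambda\circ\delta^{-1}.
\end{gather*}
For $R>0$, let $T(R)$ be the least positive integer with $\beta(\Gamma(R),T(R))\le R/2$, and let
\[
\sigma(R):=\tfrac12\varphi^{-KT(R)}\big(\tfrac12g^{-1}(\delta(R))\big)>0 .
\]
By~\eqref{eq:large}, $T(R)$ stays bounded as $R\to\infty$, so $\sigma(R)\to\infty$.
The nondecreasing function $r\mapsto\sup\{a\Lambda(2^i):i\in\mathbb Z,\ \sigma(2^i)\le r\}$ is therefore finite and tends to zero as $r\to0$.
Hence, there is $\ell\in\Kinf$ with
\[
\ell\ge g\qquad\text{and}\qquad\ell(\sigma(2^i))\ge a\Lambda(2^i)\quad\text{for all }i\in\mathbb Z .
\]

\emph{Halving the error.}
Let $R$ be an integer power of two, and omit it as an argument.
Suppose that $1\le k\le n$, $e_k\le R$, and $\ell(s_i)\le R$ for $k\le i<n$.
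We claim that $e_{k'}\le R/2$ for some $k'$ with $k<k'\le\min\{n,k+2T\}$, or else $n<k+2T$ and $e_n\le\Lambda$.

All windows under consideration have $s_i\le\min\{\sigma,\delta\}$.
If $e_i\le\Lambda$, Proposition~\ref{prop:basic}a) gives $r_i\le\delta$, and also $r_i\le\sigma$ if window $i$ is accepted.
As long as windows $k,\dots,k'-1$ are rejected, induction with Proposition~\ref{prop:basic}c) and~\eqref{eq:ioss} gives
\[
e_{k'}\le\max\{\beta(R,t_{k'}-t_k),R/2\}\le\Lambda .
\]
This proves the claim if $k'$ reaches $\min\{n,k+T\}$.

Otherwise, there is a first accepted window $j$ with $k\le j<k+T$, and $e_j+d_j\le\Gamma$.
We show by induction that
\[
e_{k'}\le\max\{\beta(\Gamma,t_{k'}-t_j),R/2\}\le\Lambda\qquad\text{for }j<k'\le\min\{n,j+T\}.
\]
Let window $i$ with $j<i<k'$ be accepted.
The preceding accepted window has index at least $j$ and residual at most $\sigma$.
Proposition~\ref{prop:basic}a) and b) give $d_i\le g(2\varphi^{KT}(2\sigma))=\delta$.
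The concatenation from window $j$ on thus has $\Delta\le2\delta$, and~\eqref{eq:ioss} yields the bound.
For $k'=j+T$, this bound is $R/2$. The claim follows.

\emph{Iteration.}
Repeated use of the claim gives two facts.
Let $1\le k\le n$ and $i\in\mathbb Z$, and suppose that $\ell(s_j)\le2^i$ for $k\le j<n$.
\begin{enumerate}
\item[(F1)] If $e_k\le2^i$, then $e_n\le\Lambda(2^i)$.
\item[(F2)] If $e_k\le\Lambda(2^{i+1})$ and $n-k\ge n_i$, then $e_n\le\Lambda(2^i)$.
\end{enumerate}
Here $n_i:=2\sum_{q=i+1}^{i^*}T(2^q)\ge1$, where $i^*$ is the least integer with $2^{i^*}\ge\Lambda(2^{i+1})$.
For the initial window, let $z:=\max\{e_0,\ell(s_0)\}$.
Then $e_0+d_0\le\Gamma(z)$ and $r_0,s_0\le\delta(z)$, so $e_1\le\Lambda(z)$.

\emph{Time discounting.}
Suppose that $e_n>\Lambda(2^i)$. By (F1) and (F2), one of the following holds:
\begin{itemize}
\item $\ell(s_j)>2^i$ for some $j$ with $\max\{1,n-n_i\}\le j<n$;
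\item $n\le n_i$ and $e_1>2^i$;
\item $n>n_i$ and $e_{n-n_i}>\Lambda(2^{i+1})$.
\end{itemize}
In the last case, repeat the argument with $n-n_i$ and $i+1$.
The process stops at some level $q\ge i$.
It produces a pair $(z,\tau)$, equal either to $(e(0),t)$ or to $(\ell(s(t-\tau)),\tau)$ with $1\le\tau\le t$, such that
\begin{equation}\label{eq:source}
2^q<\Lambda(z)\qquad\text{and}\qquad\tau\le K(n_i+\dots+n_q).
\end{equation}
Let $b_0(z,\tau)$ be the supremum of $\Lambda(2^{i+1})$ over all integers $i\le q$ that satisfy~\eqref{eq:source}.
This function is nondecreasing in $z$, nonincreasing in $\tau$, and at most $\Lambda(2\Lambda(z))$.
It tends to zero as $\tau\to\infty$, because~\eqref{eq:source} then forces $i\to-\infty$.
It is therefore bounded by the $\KL$-function
\[
b(z,\tau):=2^{-\tau}z+\int_1^2b_0(\vartheta z,\tau)\,d\vartheta .
\]
If $e_n>0$, choose $i$ with $\Lambda(2^i)<e_n\le\Lambda(2^{i+1})$.
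This gives~\eqref{eq:rgas} with $\tilde b(r,\tau):=b(\ell(r),\tau)$.
\qed

\begin{rem}
The obstacle identified in~\cite{KM23} lies at small errors, where $\beta(\cdot,K)$ must have a small Lipschitz constant.
Theorem~\ref{thm:rgas} imposes nothing on $\beta$ in any bounded range.
For large errors, \eqref{eq:large} does not involve $K$.
\end{rem}

\section{Analytic Systems}\label{sec:analytic}

On compact sets, the hypotheses reduce to properties of undisturbed solutions.
Call the system \emph{nominally detectable} if there is $\beta_0\in\KL$ with $|x(t),\chi(t)|\le\beta_0(|x(0),\chi(0)|,t)$ for all undisturbed solutions that have the same input and whose outputs agree before time $t$.
Every system that is i-IOSS in the sense of~\cite{KM23} has this property.

\begin{lem}\label{lem:compact}
In a) and b), let $\X$ and $\U$ be compact, $\mathcal U$ closed in $\U^\N$, and $h$ bounded.
\begin{enumerate}
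\item[a)] Nominal detectability implies~\eqref{eq:ioss} and~\eqref{eq:large}.
\item[b)] If undisturbed solutions with equal outputs at times $0,\dots,N-1$ have equal outputs at time $N$, then the system has lag $N$.
\item[c)] Let $f$ and $h$ be Lipschitz in $(x,w)$, uniformly in $u$.
Suppose that undisturbed solutions satisfy $|x(t),\chi(t)|\le C\lambda_0^t|x(0),\chi(0)|+D\max_{\tau<t}\Delta_y(\tau)$.
Then~\eqref{eq:eioss} holds for every $\lambda\in(\lambda_0,1)$ with suitable $c$ and $\bar\gamma$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:}
a) Let $\rho>0$ bound the diameter of $\X$, and set $\varepsilon_i:=2^{-i}\rho$.
For $i\ge1$, choose strictly increasing $T_i$ with $\beta_0(\rho,T_i)<\varepsilon_i$.
There is $\eta_i>0$ such that $\max_{\tau<t}\Delta(\tau)\le\eta_i$ implies $|x(t),\chi(t)|\le\varepsilon_i$, provided that $t\ge T_i$ or $|x(0),\chi(0)|\le\eta_i$.
Indeed, by shift invariance it suffices to consider $t\le T_i$.
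Counterexamples with $\eta_i\to0$ would have a subsequence converging to undisturbed solutions with equal outputs that violate the bound $\beta_0$.

Take $\eta_i$ strictly decreasing to zero.
Choose $\gamma\in\Kinf$ with $\gamma(\eta_i)\ge\varepsilon_{i-1}$ and $\psi_0\in\mathcal L$ with $\psi_0(T_i)\ge\varepsilon_{i-1}$.
If $\varepsilon_i<|x(t),\chi(t)|\le\varepsilon_{i-1}$, then $\max_{\tau<t}\Delta(\tau)>\eta_i$, or both $t<T_i$ and $|x(0),\chi(0)|>\eta_i$.
Hence, \eqref{eq:ioss} holds with
\[
\beta(r,t):=\frac{2\gamma(r)\psi_0(t)}{\gamma(r)+\psi_0(t)}\ge\min\{\gamma(r),\psi_0(t)\}.
\]
As $\beta\le2\psi_0$, condition~\eqref{eq:large} holds with $\bar r=1$.

b) Consider the supremum of $\Delta_y(N)$ over all pairs for which the argument of $\varphi$ in~\eqref{eq:lag} is at most $r$.
It is bounded and nondecreasing in $r$.
By the same compactness argument, it tends to zero as $r\to0$, so it has a $\Kinf$ majorant.

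c) Choose $T$ with $C\lambda_0^T\le\lambda^T$.
On a block of $t\le T$ steps, $x$ and $\chi$ and their outputs differ from those of the undisturbed solutions with the same initial states by at most a constant times $\max\Delta$.
Thus, $|x(t),\chi(t)|\le C\lambda_0^t|x(0),\chi(0)|+D'\max_{\tau<t}\Delta(\tau)$ for some $D'$.
Iterating over consecutive blocks gives~\eqref{eq:eioss}.
\qed

We consider two kinds of analytic systems.

A \emph{discrete-time analytic system} has a compact semianalytic state set $\X\subset\R^{n_x}$, such as a polytope or a ball, a compact box $\U\subset\R^{n_u}$ with nonempty interior, and $\Y=\R^{n_y}$.
The maps $f$ and $h$ are Lipschitz, $h$ is bounded, and $f(\cdot,\cdot,0)$ and $h(\cdot,\cdot,0)$ are real-analytic near $\X\times\U$.

A \emph{continuous-time analytic system} is $\dot x=F(x,u,w)$, $y=H(x,u)+v$ in finite dimensions.
Inputs take values in a compact set $\U_0$, disturbances $w$ are measurable with values in a bounded set containing $0$, and a compact set $\X$ is forward invariant for all of them.
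The maps $F$ and $H$ are Lipschitz, and $F(\cdot,\cdot,0)$ and $H$ are real-analytic near $\X\times\U_0$.
For $T_s>0$, we write the system in the form~\eqref{eq:sys} by letting one step cover an interval of length $T_s$.
The elements of $\W$ and $\Y$ are then signal segments with the $L^2$-norm, and those of $\U$ are segments of admissible inputs with the supremum norm.
With $K=1$, \eqref{eq:ls} is the continuous-time least-squares cost with horizon $T_s$, and estimates are produced at multiples of $T_s$.

Two standard tools are used.
By~\cite[Th\'eor\`eme I.9]{Fri67}, the ring of germs of real-analytic functions along a compact semianalytic set is Noetherian.
For globally subanalytic sets, projection and closure do not increase the dimension, and the dimension of a set is at most that of a projection plus the largest fiber dimension~\cite{DM96}.
Noetherian arguments for observability and generic inputs go back to~\cite{Son79}, and the dimension count in c) below follows the idea of~\cite{Son02}.

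\begin{prop}[Finite Lag]\label{prop:analytic}
\leavevmode
\begin{enumerate}
\item[a)] If $\mathcal U$ consists of the constant inputs, every analytic system has finite lag with a linear bound.
In continuous time, $N=1$ for every $T_s>0$.
\item[b)] In continuous time, let $\mathcal U$ consist of all signals $\R\to\U_0$ that extend holomorphically to a given strip around $\R$ with a given bound.
Then the system has lag $N=1$ for every $T_s>0$.
\item[c)] In discrete time, there are $N_0$ and a closed set $Z\subset\U^{N_0}$ of measure zero with the following property.
Let $\mathcal G\subset\U^{N_0}\setminus Z$ be compact and $N\ge N_0$.
Let $\mathcal U$ consist of the inputs in which any $N$ consecutive values contain a block from $\mathcal G$.
Then the system has lag $N$.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof:}
a) By Lipschitz continuity, it suffices to treat undisturbed solutions.
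In discrete time, let $H_k(x,\chi,u)$ be the output difference at time $k$.
The ideals generated by the components of $H_0,\dots,H_k$ along $\X^2\times\U$ stabilize.
Hence, $H_N=\sum_{k<N}A_kH_k$ for some $N\ge1$ and analytic matrices $A_k$.
These are bounded on $\X^2\times\U$, which gives the linear bound.

In continuous time, let $H_k$ be the $k$-th time derivative of the output difference $\tilde y$.
All $H_k$ are analytic on one neighborhood of $\X^2\times\U_0$.
The ring of germs at a point is Noetherian, so near each point some $H_k$ is an analytic combination of $H_0,\dots,H_{k-1}$.
Differentiating along the flow gives the same for all larger $k$.
By compactness, there are $k\ge1$ and $c_1$ with $|\tilde y^{(k)}|\le c_1\max_{i<k}|\tilde y^{(i)}|$ along all pairs of solutions.

Let $Y:=(\tilde y,\dots,\tilde y^{(k-1)})$.
Gronwall's lemma bounds $Y$ and $\dot Y$ on $[0,2T_s]$ by $c_2|Y(0)|$.
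Moreover, $|Y(0)|\le c_3\|\tilde y\|_{L^2[0,T_s]}$ for some $c_3$.
Otherwise, after normalizing to $|Y(0)|=1$, the Arzel\`a--Ascoli theorem would give a sequence that converges to zero in $C^{k-1}[0,T_s]$, which is impossible.
The two bounds give~\eqref{eq:lag} with $N=1$ and a linear $\varphi$.

b) The input set is shift invariant, and it is compact by Montel's theorem.
Undisturbed solutions and their outputs are real-analytic in time.
Outputs that agree on $[0,T_s]$ therefore agree forever, and Lemma~\ref{lem:compact}b) applies.

c) Let $E\subseteq\X^2$ be the set of pairs whose undisturbed outputs agree forever under every input in $\U^\N$.
This set is forward invariant.
By the Noetherian property, it is the zero set of finitely many output differences.
Hence, there is $l\ge1$ such that every pair outside $E$ is distinguished by some input block of length $l$.

Let $Z_j\subseteq\X^2\times\U^{jl}$ consist of the pairs and blocks for which the outputs agree along the block and the final pair is not in $E$.
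These sets are globally subanalytic, and $\dim Z_0\le2n_x$.
Deleting the last $l$ inputs maps $Z_{j+1}$ into $Z_j$.
Each fiber lies in the zero set of a nonzero analytic function on the box $\U^l$, so its dimension is at most $n_ul-1$.
Thus, $\dim Z_j\le2n_x+j(n_ul-1)$.

Take $j=2n_x+1$ and $N_0=jl$, and let $Z$ be the closure of the projection of $Z_j$ to $\U^{N_0}$.
Then $\dim Z<n_uN_0$, so $Z$ has measure zero.
If two outputs agree along a block outside $Z$, the pair ends in $E$.
Since $\mathcal U$ is closed and shift invariant, Lemma~\ref{lem:compact}b) applies.
\qed

Case a) includes systems without inputs.
Case b) includes all $\U_0$-valued signals of a given bandwidth and needs no excitation.

\begin{thm}[MHE for Analytic Systems]\label{thm:analytic}
In each case of Proposition~\ref{prop:analytic}, the following are equivalent.
\begin{enumerate}
\item[i)] Some estimator, possibly with unbounded memory, is RGAS.
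\item[ii)] The system is nominally detectable.
\item[iii)] For every $K\ge N$, MHE according to Definition~\ref{def:mhe} is RGAS for suitable $g$ and $\ell$.
\end{enumerate}
In case a), suppose that some estimator is RGES with rate $\lambda_0$.
Then, for all $K\ge N$ and $\mu\in(\lambda_0,1)$, MHE with the cost~\eqref{eq:ls} is RGES with rate $\mu$ for a suitable $Q$ and a linear $g$.
\end{thm}

\noindent\textbf{Proof:}
We use the standard necessity argument, cf.~\cite{ART21,SW97}.
Let $x$ and $\chi$ be undisturbed solutions with the same input.
An RGAS estimator that starts at $\chi(0)$ and receives the output of $\chi$ returns $\chi$ exactly.
The same data arise from $x$ with measurement noise of size $\Delta_y$.
Hence, \eqref{eq:rgas} bounds $|x(t),\chi(t)|$ with $s=\Delta_y$, and i) implies ii).
Lemma~\ref{lem:compact}a), Proposition~\ref{prop:analytic}, and Theorem~\ref{thm:rgas} show that ii) implies iii), which trivially implies i).

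For an RGES estimator, the same argument gives the hypothesis of Lemma~\ref{lem:compact}c).
Theorem~\ref{thm:rges} with any $\lambda\in(\lambda_0,\mu)$ then proves the last statement.
\qed

\section{Conclusions}\label{sec:concl}

For systems of finite lag that are i-IOSS with jumps, the horizon of MHE can be chosen without regard to the decay rate.
With the acceptance test~\eqref{eq:test}, the lag itself is long enough.
Under exponential i-IOSS and a linear lag bound, the detectability rate is recovered up to an arbitrarily small loss (Theorem~\ref{thm:rges}).
For RGAS, a condition on large errors is sufficient (Theorem~\ref{thm:rgas}).
For the analytic systems of Section~\ref{sec:analytic}, MHE at the lag can be made robustly stable whenever FIE or any other estimator can (Theorem~\ref{thm:analytic}).
The worst-case price is a disturbance gain exponential in $T_0$, which no estimator of the form~\eqref{eq:Phi} with a fixed horizon avoids (Corollary~\ref{cor:gain}).

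Some limitations remain.
As in~\cite{KM23}, each optimization problem must be solved up to a constant factor of its global optimum.
Finite lag is shown to be sufficient, not necessary.
It is also open how far~\eqref{eq:large} can be weakened on unbounded state spaces.

\begin{thebibliography}{99}

\bibitem{Ale25}
A.~Alessandri.
Robust moving-horizon estimation for nonlinear systems: From perfect to imperfect optimization.
arXiv:2501.03894, 2025.

\bibitem{ART21}
D.~A. Allan, J.~B. Rawlings, and A.~R. Teel.
Nonlinear detectability and incremental input/output-to-state stability.
\emph{SIAM Journal on Control and Optimization}, 59(4):3017--3039, 2021.

\bibitem{DM96}
L.~van den Dries and C.~Miller.
Geometric categories and o-minimal structures.
\emph{Duke Mathematical Journal}, 84(2):497--540, 1996.

\bibitem{Fri67}
J.~Frisch.
Points de platitude d'un morphisme d'espaces analytiques complexes.
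\emph{Inventiones Mathematicae}, 4:118--138, 1967.

\bibitem{Hu21}
W.~Hu.
Generic stability implication from full information estimation to moving-horizon estimation.
arXiv:2105.10125, 2021.

\bibitem{KM23}
S.~Kn\"ufer and M.~A. M\"uller.
Nonlinear full information and moving horizon estimation: Robust global asymptotic stability.
\emph{Automatica}, 150:110603, 2023. arXiv:2105.02764.

\bibitem{KLM25}
I.~Krauss, V.~G. Lopez, and M.~A. M\"uller.
Robust stability of event-triggered nonlinear moving horizon estimation.
arXiv:2510.04814, 2025.

\bibitem{MG95}
P.~E. Moraal and J.~W. Grizzle.
Observer design for nonlinear systems with discrete-time measurements.
\emph{IEEE Transactions on Automatic Control}, 40(3):395--404, 1995.

\bibitem{MMG92}
A.~S. Morse, D.~Q. Mayne, and G.~C. Goodwin.
Applications of hysteresis switching in parameter adaptive control.
\emph{IEEE Transactions on Automatic Control}, 37(9):1343--1354, 1992.

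\bibitem{Mul17}
M.~A. M\"uller.
Nonlinear moving horizon estimation in the presence of bounded disturbances.
\emph{Automatica}, 79:306--314, 2017.

\bibitem{RRM03}
C.~V. Rao, J.~B. Rawlings, and D.~Q. Mayne.
Constrained state estimation for nonlinear discrete-time systems: Stability and moving horizon approximations.
\emph{IEEE Transactions on Automatic Control}, 48(2):246--258, 2003.

\bibitem{SM23c}
J.~D. Schiller and M.~A. M\"uller.
Robust stability of moving horizon estimation for continuous-time systems.
arXiv:2305.06614, 2023.

\bibitem{SM23s}
J.~D. Schiller and M.~A. M\"uller.
Suboptimal nonlinear moving horizon estimation.
arXiv:2108.13750, 2021.

\bibitem{SMKZM23}
J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and M.~A. M\"uller.
A Lyapunov function for robust stability of moving horizon estimation.
\emph{IEEE Transactions on Automatic Control}, 68(12):7466--7481, 2023.

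\bibitem{Son79}
E.~D. Sontag.
On the observability of polynomial systems, I: Finite-time problems.
\emph{SIAM Journal on Control and Optimization}, 17(1):139--151, 1979.

\bibitem{Son02}
E.~D. Sontag.
For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification.
\emph{Journal of Nonlinear Science}, 12:553--583, 2002.

\bibitem{SW97}
E.~D. Sontag and Y.~Wang.
Output-to-state stability and detectability of nonlinear systems.
\emph{Systems \& Control Letters}, 29(5):279--290, 1997.

\bibitem{SJ11}
D.~Sui and T.~A. Johansen.
Moving horizon observer with regularisation for detectable systems without persistence of excitation.
\emph{International Journal of Control}, 84(6):1041--1054, 2011.

\bibitem{Wil86}
J.~C. Willems.
From time series to linear system, Part I: Finite dimensional linear time invariant systems.
\emph{Automatica}, 22(5):561--580, 1986.

\end{thebibliography}
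\end{document}
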